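# Censored lifetime learning with a general prior: When and how fast myopic age replacement converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sequence of age-replacement problems in which a continuous, strictly increasing hazard rate is learned from censored lifetimes. For any prior satisfying a first-moment condition, we ask whether the myopic Bayesian threshold converges to the full-information minimizer of the one-component cost. If the prior excludes initial hazard rates above an explicit level, it does so for prior-almost every lifetime distribution. It also does so for every distribution that has a positive finite optimal threshold and meets a prior-mass and an identifiability condition. Otherwise the policy stalls with positive probability, and a vanishing floor on the thresholds restores these guarantees exactly when its sum diverges. In regular parametric families with a positive, locally Lipschitz prior density, we obtain the exact rate of the convergent policy. Its regret is logarithmic, with a constant that no policy improves outside a null set of parameters.

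*Keywords:* age-replacement, Bayesian learning, censoring, incomplete learning, asymptotic efficiency

## 1. Introduction

Age replacement (Barlow and Hunter 1960) renews a component at failure or at a chosen age, whichever comes first. If the lifetime distribution is unknown, the chosen age also determines what is learned, because a preventive replacement censors the lifetime. A pessimistic decision maker replaces early and may never see the evidence that would correct the pessimism.

Bayesian versions of this problem go back to Fox (1967), who studies the dynamic program for Weibull lifetimes with known shape. Dayanik and Gürler (2002) evaluate a myopic policy numerically in a model with minimal repair. Outside the Bayesian framework, Bather (1977) and Frees and Ruppert (1985) construct convergent nonparametric policies that experiment deliberately. Recent regret analyses concern block replacement (Ganesaraman and Kulkarni 2026) and condition-based maintenance (Moradi et al. 2026).

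Our starting point is Drent et al. (2020). They consider distribution functions $1-e^{-\theta\ell(x)}$, with $\ell$ known and a conjugate gamma prior on $\theta$. Their main result, Theorem 3, states that the myopic threshold converges to its full-information counterpart, the Oracle, whenever the latter is unique and finite. They identify this hypothesis with a strictly increasing hazard rate. Their proof needs the thresholds to stay away from zero, which is not verified for the myopic policy. They leave open the rate of convergence and the ordering of the myopic and optimal thresholds.

The closest results elsewhere concern the censored newsvendor. Besbes et al. (2022) prove that the myopic policy learns under general conditions on a parametric demand model. Besbes and Muharremoglu (2013) show that the minimax regret is logarithmic for a class of continuous demand distributions. That a myopic policy can be trapped at an uninformative action is familiar from dynamic pricing (Harrison et al. 2012).

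We make three contributions, all for continuous, strictly increasing hazard rates and priors with a first-moment condition.

First, we give an exact criterion for convergence that needs neither conjugacy nor a parametric model (Theorem 3). The criterion is necessary whenever the Oracle is positive. It is sufficient for prior-almost every lifetime distribution, and for every distribution with a positive finite Oracle that satisfies two local conditions. It covers Weibull lifetimes with both parameters unknown. In the model of Drent et al. (2020) it reads $\ell'(0)=0$, so their theorem requires this extra hypothesis.

Second, in regular parametric families we derive a central limit theorem, a law of the iterated logarithm and the exact regret constant (Theorem 4). No policy has a smaller constant outside a Lebesgue-null set of parameters (Theorem 5). Third, we confirm the conjectured ordering of the myopic and optimal thresholds (Theorem 1).

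We formulate the problem in §2 and derive posterior bounds under adaptive censoring in §3. The finite sequence is treated in §4 and the asymptotic results in §5. We conclude in §6.

## 2. Problem formulation

Let $\mathcal H$ be the set of continuous, strictly increasing functions $h:[0,\infty)\to[0,\infty)$, with the Borel sets of locally uniform convergence. A hazard rate $h\in\mathcal H$ has survival function $S_h(x):=\exp(-\int_0^xh)$, distribution function $F_h$ and density $f_h=hS_h$. The lifetimes $X_1,X_2,\ldots$ are independent with true hazard rate $h_0\in\mathcal H$. We write $\mathbb P_0,\mathbb E_0,S_0,F_0,f_0$ accordingly.

Component $n$ receives a threshold $\tau_n\in[0,\infty]$. The decision maker observes $Y_n:=X_n\wedge\tau_n$ and whether a failure occurred. Let $\mathcal F_n$ be generated by the first $n$ observations and any independent randomization. A policy requires $\tau_n$ to be $\mathcal F_{n-1}$-measurable.

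Preventive and corrective replacements cost $c_p>0$ and $c_c>c_p$, and the discount rate is $\alpha>0$. Put

$$\rho:=\frac{\alpha c_p}{c_c-c_p},\qquad \phi_h(x):=(h(x)-\rho)S_h(x).$$

The expected discounted cost of one component is

$$C(\tau\,|\,h):=c_c\int_0^\tau e^{-\alpha x}f_h(x)\,\mathrm dx+c_pe^{-\alpha\tau}S_h(\tau)=c_p+(c_c-c_p)\int_0^\tau e^{-\alpha x}\phi_h(x)\,\mathrm dx. \tag{1}$$

It lies in $(0,c_c]$. It decreases strictly up to

$$\tau^*(h):=\inf\{x\ge0:h(x)\ge\rho\}\in[0,\infty]$$

and increases strictly thereafter. As in Drent et al. (2020), the *Oracle* is $\tau^*:=\tau^*(h_0)$.

The decision maker has a prior $\Pi$ on $\mathcal H$. The following assumption is in force throughout.

**Assumption 1.** For every $K<\infty$, the function $w_K(h):=1+\max_{x\le K}f_h(x)$ is $\Pi$-integrable.

For a belief $\Pi'$, let $C(\tau\,|\,\Pi'):=\int C(\tau\,|\,h)\,\Pi'(\mathrm dh)$. The *myopic threshold* $\tau^{mb}(\Pi')$ minimizes this continuous function over $[0,\infty]$. Ties are broken by a fixed measurable rule.

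## 3. Censored lifetime learning

In this section, we bound the posterior under an arbitrary policy. We follow Schwartz (1965) in treating its numerator and denominator separately. Our bounds depend on the thresholds used, rather than on the number of components, so they remain informative when the thresholds are small.

We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale ever exceeds $z$ times its initial value with probability at most $1/z$.
- *The martingale strong law.* A square-integrable martingale with predictable variation $\langle M\rangle_n$ satisfies $M_n=O((1+\langle M\rangle_n)^{1/2+\epsilon})$ a.s. for each $\epsilon>0$ (Hall and Heyde 1980, Chapter 2).
- *Optional skipping.* Lifetimes selected before they are observed are again i.i.d., and so obey the strong law of large numbers.

For a locally integrable $g\ge0$, define

$$R_n(g):=\prod_{i=1}^n\left(\frac{g(Y_i)}{h_0(Y_i)}\right)^{\mathbb 1\{X_i\le\tau_i\}}\exp\left(-\int_0^{Y_i}(g-h_0)\right). \tag{2}$$

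The $i$-th factor has conditional mean at most $\int_0^{\tau_i}g(x)e^{-\int_0^xg}\,\mathrm dx+e^{-\int_0^{\tau_i}g}=1$. Hence $R_n(g)$ is a $\mathbb P_0$-supermartingale, and so is its integral against a finite measure.

The posterior is $\Pi_n(\mathrm dh)=R_n(h)\Pi(\mathrm dh)/Z_n$, where $Z_n:=\int R_n\,\mathrm d\Pi$. Since $\int w_KR_n\,\mathrm d\Pi$ is a supermartingale, $\Pi_n$ a.s. inherits Assumption 1. Thus $C(\cdot\,|\,\Pi_n)$ is continuously differentiable on $[0,\infty)$, and its derivative has the sign of $\int\phi_hR_n\,\mathrm d\Pi$.

We first bound the numerator.

**Lemma 1.** *Let $0<x<y<\infty$ and $\lambda_0,\lambda_1>0$, and let $\mu$ be a finite measure on $\mathcal H$. Suppose that on $(x,y]$ either $h_0\le\lambda_0<\lambda_1\le h$ for $\mu$-a.e. $h$, or $h\le\lambda_1<\lambda_0\le h_0$ for $\mu$-a.e. $h$. There is $c>0$, depending only on $h_0,y,\lambda_0,\lambda_1$, such that for each $z>0$, with probability at least $1-3/z$,*

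$$\int R_n\,\mathrm d\mu\le z^3\mu(\mathcal H)\exp\Big(-c\sum_{i=1}^n(\tau_i\wedge y-x)^+\Big)\quad\text{for all }n\ge0. \tag{3}$$

*Proof.* Let $\chi$ equal $\sqrt{\lambda_0/\lambda_1}$ on $(x,y]$ and $1$ elsewhere. In both cases,

$$(1-\chi)h+(1-1/\chi)h_0\ge c_0:=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2\quad\text{on }(x,y].$$

With $E_n:=\sum_{i\le n}(Y_i\wedge y-x)^+$, Equation (2) therefore gives

$$R_n(h)\le R_n(\chi h)\,R_n(h_0/\chi)\,e^{-c_0E_n}.$$

Let $e_i:=(\tau_i\wedge y-x)^+$ and $c:=S_0(y)(1-e^{-c_0y})/y$. If $X_i>y$, then $E_i-E_{i-1}=e_i$. By concavity,

$$\mathbb E_0[e^{-c_0(E_i-E_{i-1})}\,|\,\mathcal F_{i-1}]\le1-S_0(y)(1-e^{-c_0e_i})\le e^{-ce_i}.$$

Hence $\exp(-c_0E_n+c\sum_{i\le n}e_i)$ is a supermartingale. Apply Ville's inequality to it, to $R_n(h_0/\chi)$ and to $\int R_n(\chi h)\,\mathrm d\mu$, and multiply the three bounds. □

For the denominator, the prior must put some mass near $h_0$.

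**Assumption 2.** There are $a>0$ and a continuous $b:[0,\infty)\to[0,\infty)$ with $\mathbb E_0\int_0^{X_1}b<\infty$, such that the sets

$$B_\epsilon:=\{h\in\mathcal H:(h-h_0)^2\le\epsilon\,b\,h\text{ on }(0,\infty)\}$$

satisfy $\Pi(B_\epsilon)\ge\exp(-a\epsilon^{-a})$ for $0<\epsilon\le1$.

Every $h\in B_\epsilon$ satisfies $|h-h_0|\le\epsilon b+\sqrt{\epsilon bh_0}$. So $B_\epsilon$ shrinks to $h_0$, uniformly on bounded intervals, as $\epsilon\downarrow0$. We put $\gamma:=a/(1+a)<1$.

**Lemma 2.** *Let Assumption 2 hold. Fix $u>0$ and $\epsilon\in(0,1]$, and let $T_n:=\sum_{i\le n}\tau_i\wedge u$. There is an a.s. finite random variable $\zeta$ such that*

$$\int_{B_\epsilon}R_n\,\mathrm d\Pi\ge\exp(-\zeta(1+T_n)^\gamma)\quad\text{for all }n\ge0.$$

*Proof.* Let $W_n:=\sum_{i\le n}\int_0^{Y_i}b$. For an integer $k\ge1$ and $h\in B_{\epsilon/k}$,

$$\frac1{R_n(h)}=R_n(h_0^2/h)\exp\Big(\sum_{i\le n}\int_0^{Y_i}\frac{(h-h_0)^2}h\Big)\le R_n(h_0^2/h)\,e^{W_n/k}.$$

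By Ville's inequality and the Borel–Cantelli lemma, there is an a.s. finite $\zeta'$ with $\int R_n(h_0^2/h)\,\Pi(\mathrm dh\,|\,B_{\epsilon/k})\le\zeta'k^2$ for all $n$ and $k$. Jensen's inequality then yields

$$\int_{B_\epsilon}R_n\,\mathrm d\Pi\ge\frac{\exp(-a(k/\epsilon)^a-W_n/k)}{\zeta'k^2}.$$

Taking $k=\lceil(1+W_n)^{1/(1+a)}\rceil$ proves the claim with $W_n$ in place of $T_n$. Finally,

$$W_n\le T_n\max_{[0,u]}b+\sum_{i\le n:\,\tau_i>u}\int_0^{X_i}b.$$

The last sum has at most $T_n/u$ terms, so $W_n=O(1+T_n)$ a.s. by optional skipping. □

The two lemmas show that the hazard rate is learned at all ages that are eventually explored. Define

$$U(t,\delta):=\{h\in\mathcal H:|h-h_0|\le\delta\text{ on }[\delta,t-\delta]\}.$$

**Proposition 1.** *Under Assumption 2 and any policy, the following holds a.s. For all finite $t\le\liminf\tau_n$ and all $\delta,K>0$, both $\int_{U(t,\delta)^c}w_KR_n\,\mathrm d\Pi$ and $\int_{U(t,\delta)^c}w_K\,\mathrm d\Pi_n$ tend to zero exponentially fast.*

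*Proof.* Take rational $x,y,\lambda_0,\lambda_1$ for which $h_0$ satisfies one of the alternatives in Lemma 1. Let $A$ be the set of all $h$ satisfying that alternative. Apply the lemma to $\mu=w_K\mathbb 1_A\Pi$ and let $z\to\infty$. Almost surely, for all such $A$ and all integers $K$, the integral $\int_Aw_KR_n\,\mathrm d\Pi$ decays exponentially if $y<\liminf\tau_n$.

Cover $[\delta,t-\delta]$ by a rational grid in $(0,t)$, with one spare cell at each end. Make it so fine that $h_0$ varies by less than $\delta/2$ over any two adjacent cells. If $h(v)>h_0(v)+\delta$ for some $v\in[\delta,t-\delta]$, then $h>\max_Jh_0+\delta/2$ on the next cell $J$. If $h(v)<h_0(v)-\delta$, then $h<\min_Jh_0-\delta/2$ on the previous cell $J$.

So finitely many sets $A$ with $y<t$ cover $U(t,\delta)^c$, which proves the first claim. The second follows because $Z_n\ge\exp(-O(n^\gamma))$ by Lemma 2. □

## 4. Optimal and myopic thresholds for a finite sequence

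Let $V_n(\Pi')$ be the least total expected discounted cost of components $n,\ldots,N$ under the belief $\Pi'$, with $V_{N+1}:=0$. Draw $h$ from $\Pi'$ and $X$ from $h$, and let $\Pi^\tau$ be the posterior after observing $X$ censored at $\tau$. The optimality equation is

$$V_n(\Pi')=\inf_\tau\{C(\tau\,|\,\Pi')+G(\tau)\},\qquad G(\tau):=\mathbb E\big[e^{-\alpha(X\wedge\tau)}V_{n+1}(\Pi^\tau)\big]. \tag{4}$$

The next result confirms the ordering expected by Drent et al. (2020, §6). It is the counterpart of the "stock more" property of the censored newsvendor (Ding et al. 2002, Lu et al. 2008), and also rests on the value of information.

**Theorem 1.** *Let $n<N$ and let $\Pi'$ satisfy Assumption 1. Every minimizer in (4) is at least $\tau^{mb}(\Pi')$, and is strictly larger if $0<\tau^{mb}(\Pi')<\infty$.*

*Proof.* Let $\tau<\tau'$. On $\{X\le\tau\}$ the two posteriors agree. On $\{X>\tau\}$, $\Pi^\tau$ is the conditional mean of $\Pi^{\tau'}$. As $V_{n+1}$ is an infimum of linear functions of the belief,

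$$G(\tau)\ge\mathbb E\big[e^{-\alpha(X\wedge\tau)}V_{n+1}(\Pi^{\tau'})\big].$$

Moreover, $V_{n+1}(\Pi^{\tau'})\ge\int c^*\,\mathrm d\Pi^{\tau'}$, where $c^*(h):=C(\tau^*(h)\,|\,h)>0$. Therefore

$$G(\tau)-G(\tau')\ge\mathbb E\big[(e^{-\alpha(X\wedge\tau)}-e^{-\alpha(X\wedge\tau')})c^*(h)\big]=\alpha\int_\tau^{\tau'}e^{-\alpha x}\int c^*(h)S_h(x)\,\Pi'(\mathrm dh)\,\mathrm dx.$$

So $G$ is strictly decreasing, and $\tau^{mb}(\Pi')$ is strictly better than every smaller threshold. If $0<\tau^{mb}(\Pi')<\infty$, then $C(\cdot\,|\,\Pi')$ has derivative zero there, while $G$ decreases at least linearly. A slightly larger threshold is then strictly better still. □

## 5. Asymptotic optimality of the myopic policy

Fix a deterministic, nonincreasing sequence of *floors* $\underline\tau_n\in[0,\infty)$ with $\underline\tau_n\to0$. We study the policy

$$\tau_{n+1}:=\max\{\tau^{mb}(\Pi_n),\underline\tau_{n+1}\},\qquad n\ge0. \tag{5}$$

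Zero floors give the policy of Drent et al. (2020). Convergence is governed by the condition

$$\Pi(h(0)>\rho)=0\qquad\text{or}\qquad\sum_n\underline\tau_n=\infty. \tag{L}$$

We first show that (L) keeps the thresholds away from zero. We then prove convergence, and finally determine its rate.

### 5.1. Convergence of learning

The thresholds may decrease, but each decrease must overcome the evidence already collected at lower ages. We turn this into lower bounds that weaken by a summable amount each time $T_n$ doubles.

**Theorem 2.** *Let Assumption 2 and (L) hold, and let $0<\tau^*<\infty$. Every policy with $\tau_{n+1}\ge\max\{\tau^{mb}(\Pi_n),\underline\tau_{n+1}\}$ for all $n$ satisfies $\inf_n\tau_n>0$ a.s. In particular, Proposition 1 applies with some $t>0$.*

*Proof.* Let $u:=\tau^*/2$ and $T_n:=\sum_{i\le n}\tau_i\wedge u$. Define

$$g_x(h):=\max_{y\le x}\phi_h(y)^+,\qquad Q_n(x):=\int g_xR_n\,\mathrm d\Pi.$$

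Note that $g_x\le w_x$, and that $g_x(h)=0$ unless $h(x)>\rho$.

Fix $v\in(0,\tau^*)$. There are $\epsilon,c'>0$ such that $\phi_h\le-c'$ on $[0,v]$ for all $h\in B_\epsilon$. For $y\le x\le v$, it follows that

$$\int\phi_h(y)R_n\,\mathrm d\Pi\le Q_n(x)-c'\int_{B_\epsilon}R_n\,\mathrm d\Pi.$$

If the right-hand side is negative, $C(\cdot\,|\,\Pi_n)$ decreases strictly on $[0,x]$. By Lemma 2, there is thus an a.s. finite $\zeta_v$ such that, for all $n$ and all $x\le v$,

$$Q_n(x)<\exp(-\zeta_v(1+T_n)^\gamma)\quad\Longrightarrow\quad\tau^{mb}(\Pi_n)\ge x. \tag{6}$$

Fix a large integer $m$, and choose a deterministic $\xi\in(0,u/2)$ as follows.

- If $\Pi(h(0)>\rho)=0$, then $Q_0(x)\to0$ as $x\downarrow0$, by dominated convergence. We take $Q_0(2\xi)\le\exp(-2^m)$.
- Otherwise all floors are positive, and only finitely many $n$ satisfy $\sum_{i\le n}\underline\tau_i\wedge u\le2^m$. We take $2\xi\le\underline\tau_{n+1}$ for all these $n$.

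For $j\ge m$, put $x_j:=\xi(1+1/j)$. Apply Lemma 1 on $(x_j,u]$ with $\lambda_0=h_0(u)$, $\lambda_1=\rho$, $\mu=g_{x_j}\Pi$ and $z=j^2$. With probability at least $1-3/(m-1)$,

$$Q_n(x_j)\le j^6Q_0(x_j)\exp\Big(-c\sum_{i\le n}(\tau_i\wedge u-x_j)^+\Big)\quad\text{for all }n\ge0,\ j\ge m. \tag{7}$$

Neither $c$ nor $\zeta_u$ depends on $m$ or $\xi$. Let $\Omega_m$ be the event that (7) holds and $\zeta_u\le m$. Then $\mathbb P_0(\Omega_m)\to1$. We claim that if $m$ exceeds a deterministic constant, then on $\Omega_m$, for every $j\ge m$,

$$T_n\le2^j\quad\Longrightarrow\quad\tau_{n+1}\ge x_j. \tag{8}$$

Let $j=m$. In the second case above, (8) holds by the choice of $\xi$. In the first case it follows from (6), because $Q_n(x_m)\le m^6\exp(-2^m)<\exp(-m(1+2^m)^\gamma)$.

Assume (8) for $j$. Since $x_{j+1}<x_j$, it suffices to consider $n$ with $2^j<T_n\le2^{j+1}$. Let $n'\le n$ be the first index with $T_{n'}>2^j$. For $i\le n'$ we have $\tau_i\wedge u\ge x_j$, and hence

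$$\tau_i\wedge u-x_{j+1}\ge\Big(1-\frac{x_{j+1}}{x_j}\Big)(\tau_i\wedge u)=\frac{\tau_i\wedge u}{(j+1)^2}.$$

Inserting this in (7) gives

$$Q_n(x_{j+1})\le(j+1)^6Q_0(u)\exp\Big(-\frac{c\,2^j}{(j+1)^2}\Big)<\exp\big(-j(1+2^{j+1})^\gamma\big).$$

The last inequality holds for all large $j$ because $\gamma<1$. As $\zeta_u\le j$, (6) proves (8) for $j+1$. Hence $\inf_n\tau_n\ge\xi$ on $\Omega_m$, and we let $m\to\infty$. □

### 5.2. Convergence of the myopic policy

To treat a prescribed $h_0$, we require that knowing the hazard rate up to age $t$ reveals whether replacement at $t$ is premature. The hazard rate beyond $t$ need not be identified.

**Assumption 3.** The prior is concentrated on a set $\mathcal M$ with the following property. If $h_j\in\mathcal M$ converge to $h_0$ pointwise on $(0,t)$, then $\liminf_j\tau^*(h_j)>t$ when $0<t<\tau^*$, and $\tau^*(h_j)\to\tau^*$ when $t=\tau^*$.

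We now state the main result.

**Theorem 3.** *Let $\Pi$ be any prior on $\mathcal H$ satisfying Assumption 1, and use policy (5).*

*(i) If (L) holds, then $\tau_n\to\tau^*(h_0)$ $\mathbb P_0$-a.s. for $\Pi$-almost every $h_0$.*

*(ii) If (L) holds, then $\tau_n\to\tau^*(h_0)$ $\mathbb P_0$-a.s. for every $h_0$ with $0<\tau^*(h_0)<\infty$ that satisfies Assumptions 2 and 3.*

*(iii) If (L) fails, then $\mathbb P_0(\tau_n\to0)>0$ for every $h_0\in\mathcal H$.*

Assertion (i) is an age-replacement counterpart of the learning result of Besbes et al. (2022). Its proof uses limiting beliefs, in the manner of Doob (1949) and Easley and Kiefer (1988).

*Proof of (i).* Draw $h_0$ from $\Pi$, and let $\Pi_\infty$ be its conditional law given $\mathcal F_\infty$. Almost surely, $\Pi_\infty$ satisfies Assumption 1.

By martingale convergence, $\int F_h\,\mathrm d\Pi_n\to\int F_h\,\mathrm d\Pi_\infty$ at all rational points. The limit is a continuous distribution function, so the convergence is uniform. Integration by parts in (1) shows that $C(\cdot\,|\,\Pi_n)\to C(\cdot\,|\,\Pi_\infty)$ uniformly. As the floors vanish, every limit point of $(\tau_n)$ minimizes $C(\cdot\,|\,\Pi_\infty)$.

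Let $t:=\limsup\tau_n$. For rational $0<x<t$, the fraction of failures by age $x$ among the components with $\tau_n>x$ converges to $F_0(x)$. So $F_0(x)$ is determined by $\mathcal F_\infty$ on $\{t>x\}$. It follows that, a.s., $\Pi_\infty$ is concentrated on hazard rates that agree with $h_0$ on $[0,t)$.

Suppose $t>0$. Then $C(\cdot\,|\,\Pi_\infty)=C(\cdot\,|\,h_0)$ on $[0,t]$, which settles the case $t=\infty$. If $t<\infty$, the differentiable function $C(\cdot\,|\,\Pi_\infty)$ has derivative zero at $t$. Computing this derivative from the left gives $h_0(t)=\rho$. Thus $t=\tau^*$, and this is the only minimizer in $[0,t]$.

Suppose $t=0$. The right derivative at zero is nonnegative, so $\mathbb E[h_0(0)\,|\,\mathcal F_\infty]\ge\rho$. If $\Pi(h(0)>\rho)=0$, this forces $h_0(0)=\rho$ a.s. on $\{t=0\}$.

If instead $\sum\underline\tau_n=\infty$, we use $F_0(\tau_n)=(h_0(0)+o(1))\tau_n$. By the martingale strong law, the number of failures among the first $n$ components, divided by $\sum_{i\le n}\tau_i\wedge1$, converges to $h_0(0)$. So $h_0(0)$ is determined by $\mathcal F_\infty$ on $\{t=0\}$, and is at least $\rho$ there. In both cases $\tau^*=0=\lim\tau_n$. Fubini's theorem completes the proof.

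*Proof of (ii).* By Theorem 2, $t:=\liminf\tau_n>0$. Suppose that $t<\tau^*$. There are $\delta>0$ and a rational $v\in(t,\tau^*)$ such that $\tau^*(h)\ge v$ on $\mathcal M\cap U(t,\delta)$. Otherwise we could pick $h_j\in\mathcal M\cap U(t,1/j)$ with $\tau^*(h_j)<t+1/j$, contrary to Assumption 3.

On this set $g_v=0$, so $Q_n(v)$ decays exponentially by Proposition 1. As $T_n\le un$, (6) gives $\tau_n\ge v$ eventually, a contradiction. Hence $\liminf\tau_n\ge\tau^*$.

Next, fix rationals $v'>v>\tau^*$. By Assumption 3, there is $\delta>0$ with $\tau^*(h)\le v$ on $\mathcal M\cap U(\tau^*,\delta)$. For $\tau\ge v'$, the difference $C(\tau\,|\,h)-C(v\,|\,h)$ is nonnegative on this set, and is at least $-c_c$ for every $h$. For small $\epsilon$, it is at least a constant $c''>0$ on $B_\epsilon$. Thus

$$Z_n\inf_{\tau\ge v'}\big(C(\tau\,|\,\Pi_n)-C(v\,|\,\Pi_n)\big)\ge c''\int_{B_\epsilon}R_n\,\mathrm d\Pi-c_c\int_{U(\tau^*,\delta)^c}R_n\,\mathrm d\Pi.$$

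By Lemma 2 and Proposition 1, the right-hand side is eventually positive. So $\limsup\tau_n\le v'$, and we let $v'\downarrow\tau^*$.

*Proof of (iii).* Let $\Sigma:=\sum\underline\tau_n<\infty$. Choose $\lambda>\rho$ and $K<\infty$ such that $A:=\{h:h(0)\ge\lambda,\ h(\underline\tau_1)\le K\}$ has positive prior mass. Define the odds $O_n:=\Pi_n(h(0)<\rho)/\Pi_n(A)$.

For $h\in A$ we have $\phi_h\ge(1-\rho/\lambda)f_h$, and the lifetime is stochastically smaller than an exponential variable with rate $\lambda$. Hence

$$\int_0^\tau e^{-\alpha x}\phi_h(x)\,\mathrm dx\ge(\lambda-\rho)\int_0^\tau e^{-(\alpha+\lambda)x}\,\mathrm dx\ge\frac{\alpha(\lambda-\rho)}{\alpha+\lambda}\int_0^\tau e^{-\alpha x}\,\mathrm dx.$$

Also $\phi_h\ge0$ if $h(0)\ge\rho$, and $\phi_h\ge-\rho$ always. So zero is the unique minimizer of $C(\cdot\,|\,\Pi_n)$ whenever

$$O_n<o^*:=\frac{\alpha(\lambda-\rho)}{\rho(\alpha+\lambda)}.$$

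If some threshold equals zero, all later floors are zero and the posterior stops changing. All later thresholds are then zero. We may therefore assume that all thresholds are a.s. positive.

Suppose $O_n>0$. By dominated convergence, a failure at age $y$ multiplies the odds by a factor whose limit as $y\downarrow0$ is at most $\rho/\lambda$. Thus $O_{n+1}\le\sqrt{\rho/\lambda}\,O_n$ has positive conditional probability. Consequently $\mathbb P_0(O_n<o^*e^{-K\Sigma})>0$ for some $n$.

The event $\{X_i>\underline\tau_i\text{ for all }i>n\}$ is independent of $\mathcal F_n$ and has probability at least $\exp(-h_0(\underline\tau_1)\Sigma)$. A survival to age $\underline\tau_i$ multiplies the odds by at most $e^{K\underline\tau_i}$. On the intersection of the two events, induction gives $O_{i-1}<o^*$ and $\tau_i=\underline\tau_i$ for all $i>n$. □

### 5.3. Rate of convergence

Consider a family $\{h_\theta:\theta\in\Theta\}\subset\mathcal H$, with $\Theta\subset\mathbb R^d$ open and $h_0=h_{\theta_0}$. We assume that $h_\theta(x)$ is jointly continuous. For $x>0$, it is assumed twice continuously differentiable in $(\theta,x)$ and three times in $\theta$. Let $\nabla$ denote the $\theta$-gradient at $\theta_0$. The censored score and information are

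$$s(x,\tau):=\mathbb 1\{x\le\tau\}\nabla\log h(x)-\int_0^{x\wedge\tau}\nabla h,\qquad I(\tau):=\int_0^\tau(\nabla\log h)(\nabla\log h)^\top f_0.$$

**Definition 1.** The point $\theta_0$ is *regular* if the following hold.

(R1) $0<\tau^*<\infty$, $h_0'(\tau^*)>0$, and $I(\tau^*)$ is positive definite.

(R2) For each $t>0$, pointwise convergence $h_{\theta_j}\to h_0$ on $(0,t)$ implies $\theta_j\to\theta_0$.

(R3) There are a continuous $b\ge0$ on $[0,\infty)$ and a measurable $b_1$ with $\mathbb E_0[(\int_0^{X_1}b)^2+b_1(X_1)^2]<\infty$ such that, for $\theta$ near $\theta_0$, we have $(h_\theta-h_0)^2\le|\theta-\theta_0|^2bh_\theta$, and the $\theta$-derivatives of orders one to three of $h_\theta$ and $\log h_\theta$ are bounded by $b$ and $b_1$, respectively.

A prior on $\Theta$ is *regular at $\theta_0$* if it satisfies Assumption 1 and has a positive Lipschitz density near $\theta_0$.

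For such a point and prior, (R3) implies Assumption 2 and (R2) implies Assumption 3. The implicit function theorem gives $\nabla\tau^*=-\nabla h(\tau^*)/h_0'(\tau^*)$. Define

$$\sigma^2:=(\nabla\tau^*)^\top I(\tau^*)^{-1}\nabla\tau^*,\qquad\kappa:=\tfrac12C''(\tau^*\,|\,h_0)\,\sigma^2,$$

where $C''(\tau^*\,|\,h_0)=(c_c-c_p)e^{-\alpha\tau^*}S_0(\tau^*)h_0'(\tau^*)$. The *regret* is the accumulated excess one-component cost,

$$\mathrm{Reg}_N:=\sum_{n\le N}\big(C(\tau_n\,|\,h_0)-C(\tau^*\,|\,h_0)\big).$$

We first adapt the Laplace approximation to adaptive censoring.

**Lemma 3.** *Let $\theta_0$ and the prior be regular. Let $t\in[\tau^*,\infty)$, and let the policy satisfy $\liminf\tau_n\ge t$ a.s. Put*

$$\bar v_n:=(nI(t))^{-1}\sum_{i\le n}s(X_i,t),\qquad\Delta_n:=\sum_{i\le n}|\operatorname{tr}(I(\tau_i)-I(t))|.$$

*For each $\epsilon>0$, a.s.,*

$$\int\varphi\,\mathrm d\Pi_n=\varphi(\theta_0)+(\nabla\varphi)^\top\bar v_n+O\big(n^{-1+\epsilon}(1+\Delta_n)^{1/2}\big). \tag{9}$$

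*This holds uniformly over functions $\varphi$ that are bounded in absolute value by a fixed multiple of a fixed $w_K$, and whose first two derivatives have a common bound on a fixed neighborhood of $\theta_0$.*

*Proof.* The score is the integral of $\nabla\log h$ over $[0,\tau]$ against the martingale $\mathbb 1\{X_1\le x\}-\int_0^{x\wedge X_1}h_0$. So it has mean zero and covariance $I(\tau)$, and

$$\mathbb E_0|s(X_1,\tau)-s(X_1,t)|^2=|\operatorname{tr}(I(\tau)-I(t))|. \tag{10}$$

The Hessian of one log-likelihood term has mean $\int_0^\tau(\nabla^2\log h-\nabla^2h/h_0)f_0=-I(\tau)$. By (R3), $I(\infty)$ is finite, so $\Delta_n=O(n)$.

We may assume $\epsilon<1/2$, and we put $\eta:=\epsilon/4$. Let $M_n:=\sum_{i\le n}s(X_i,\tau_i)$, $J_n:=\sum_{i\le n}I(\tau_i)$ and $v:=\theta-\theta_0$. By (R1) and the continuity of $I$, the eigenvalues of $J_n$ are of exact order $n$. The strong laws and (R3) give $M_n=o(n^{1/2+\eta})$ and, uniformly near $\theta_0$,

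$$\log R_n(h_\theta)=v^\top M_n-\tfrac12v^\top J_nv+O(n^{1/2+\eta}|v|^2+n|v|^3). \tag{11}$$

Integrating over $|v|\le1/n$ shows that $1/Z_n=O(n^d)$.

Let $r_n:=n^{-1/2+\eta}$. For small $\delta>0$, some $c>0$ and all large $n$, (11) is at most $-cn^{2\eta}$ on $r_n\le|v|\le\delta$. By (R2), the set $\{|v|>\delta\}$ lies outside some $U(\tau^*,\delta')$, where Proposition 1 applies. Hence $\int_{|v|>r_n}w_K\,\mathrm d\Pi_n$ decays faster than any power of $n$.

On $|v|\le r_n$, (11) shows that the posterior density is proportional to the $\mathcal N(J_n^{-1}M_n,J_n^{-1})$ density times $1+O(n^{-1/2+3\eta})$. This normal law has mean $o(r_n)$ and covariance $O(1/n)$. Its mass and first moment outside the ball therefore also decay faster than any power of $n$. A Taylor expansion of $\varphi$ gives

$$\int\varphi\,\mathrm d\Pi_n=\varphi(\theta_0)+(\nabla\varphi)^\top J_n^{-1}M_n+O(n^{-1+4\eta}).$$

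By (10) and the martingale strong law, $M_n-\sum_{i\le n}s(X_i,t)=O(n^\eta(1+\Delta_n)^{1/2})$. Each $I(\tau_i)-I(t)$ is semidefinite, so $\|J_n-nI(t)\|\le\Delta_n$. Thus

$$\big(J_n^{-1}-(nI(t))^{-1}\big)M_n=O(\Delta_nn^{-3/2+\eta})=O(\Delta_n^{1/2}n^{-1+\eta}),$$

which proves (9). □

We also use a result of Lai and Robbins (1979). If $\bar\psi_n$ is the mean of the first $n$ terms of an i.i.d. sequence with mean zero and finite variance $\varsigma^2$, then

$$\frac1{\log N}\sum_{n\le N}\bar\psi_n^2\to\varsigma^2\quad\text{a.s.} \tag{12}$$

**Theorem 4.** *Let $\theta_0$ and the prior be regular, let (L) hold, and use policy (5). Put $\psi(x):=(\nabla\tau^*)^\top I(\tau^*)^{-1}s(x,\tau^*)$. For each $\epsilon>0$,*

$$\tau_{n+1}-\tau^*=\frac1n\sum_{i\le n}\psi(X_i)+O(n^{-3/4+\epsilon})\quad\text{a.s.} \tag{13}$$

*Consequently, $\sqrt n(\tau_n-\tau^*)$ converges in distribution to $\mathcal N(0,\sigma^2)$, and a.s.*

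$$\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,|\tau_n-\tau^*|=\sigma,\qquad\lim_{N\to\infty}\frac{\mathrm{Reg}_N}{\log N}=\kappa.$$

*Proof.* By Theorem 3(ii), $e_n:=\tau_{n+1}-\tau^*\to0$. The floor is eventually inactive, so $\int\phi_h(\tau_{n+1})\,\mathrm d\Pi_n=0$ for large $n$. Apply Lemma 3 with $t=\tau^*$ to the functions $\theta\mapsto\phi_{h_\theta}(x)$, for $x$ near $\tau^*$. Since $h_0(\tau^*)=\rho$,

$$0=S_0(\tau^*)\big(h_0'(\tau^*)e_n+\nabla h(\tau^*)^\top\bar v_n\big)+O\big(e_n^2+|e_n||\bar v_n|+n^{-1+\epsilon}(1+\Delta_n)^{1/2}\big).$$

With $\Delta_n=O(n)$, this gives $e_n=O(n^{-1/2+\epsilon})$. As $I$ is Lipschitz near $\tau^*$, we get $\Delta_n=O(n^{1/2+\epsilon})$. Substituting both bounds proves (13), since $\epsilon$ is arbitrary.

The variables $\psi(X_i)$ are i.i.d. with mean zero and variance $\sigma^2$. The remaining claims follow from the classical central limit theorem, the law of the iterated logarithm, and (12) combined with a second-order expansion of $C(\cdot\,|\,h_0)$. □

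Larger thresholds yield more information, so exploration might seem able to reduce $\kappa$. The next result rules this out, in the almost-everywhere sense introduced for coding by Rissanen (1984). An exceptional set is unavoidable, because a constant threshold has zero regret wherever it equals the Oracle.

**Theorem 5.** *Let $\Theta'\subset\Theta$ be an open set of regular points, and fix any policy. For Lebesgue-almost every $\theta_0\in\Theta'$,*

$$\liminf_{N\to\infty}\frac{\mathrm{Reg}_N}{\log N}\ge\kappa\quad\mathbb P_0\text{-a.s.}$$

*Proof.* We first localize. Take a point of $\Theta'$ and rationals $0<t_1<t_2$ that strictly enclose its Oracle. At this point, the gradients $\nabla F_h(x)$, $0<x<t_2$, span $\mathbb R^d$. Indeed, a vector orthogonal to all of them is orthogonal to $\nabla h$ on $(0,t_2)$, and so lies in the kernel of $I(t_2)$.

Hence there are $x_1,\ldots,x_d\in(0,t_2)$ for which $q(\theta):=(F_{h_\theta}(x_j))_{j\le d}$ is a local $C^2$ diffeomorphism. So the point lies in an open ball $D$, with rational center and radius and closure in $\Theta'$, on which

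$$t_1<\tau^*(h_\theta)=\Psi(q(\theta))<t_2$$

for some $C^2$ function $\Psi$ on $\mathbb R^d$. There are countably many such triples $(D,t_1,t_2)$. Fix one, and draw $\theta_0$ uniformly from $D$.

Consider an observer who sees $X_n$ censored at $\tau_n\vee t_2$, as well as any randomization. Let $\mathcal G_n\supset\mathcal F_n$ be the observer's information. Put $\hat q_n:=\mathbb E[q(\theta_0)\,|\,\mathcal G_n]$ and $\hat\tau_n:=\Psi(\hat q_n)$. Lemma 3 applies to the observer with $t=t_2$. It gives $|\hat q_n-q(\theta_0)|^2=O(n^{-3/4})$ and

$$\hat\tau_n-\tau^*=(\nabla\tau^*)^\top\bar v_n+O\big(n^{-3/4}(1+\Delta_n)^{1/2}\big). \tag{14}$$

Only components with $\tau_i>t_2$ contribute to $\Delta_n$. Each of them adds at least a fixed positive amount to the regret, so $\Delta_n=O(\mathrm{Reg}_n)$.

We next show that the policy cannot track $\tau^*$ better than $\hat\tau_n$ does. Let $\tilde\tau_n$ be the point of $[t_1,t_2]$ nearest to $\tau_n$. Put $a_n:=\tilde\tau_{n+1}-\hat\tau_n$ and $A_N:=\sum_{n<N}a_n^2$.

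The vector $(\mathbb 1\{X_{n+1}\le x_j\})_{j\le d}$ is $\mathcal G_{n+1}$-measurable. Its conditional mean is $\hat q_n$ given $\mathcal G_n$, and $q(\theta_0)$ given $\mathcal G_n$ and $\theta_0$. Therefore

$$\sum_{n<N}a_n\Psi'(\hat q_n)\big(q(\theta_0)-\hat q_n\big)$$

is the difference of two martingales, one for each filtration. Both have predictable variation $O(A_N)$, so the sum is $O((1+A_N)^{2/3})$ a.s.

By Taylor's formula, $\tau^*-\hat\tau_n=\Psi'(\hat q_n)(q(\theta_0)-\hat q_n)+O(n^{-3/4})$. By the Cauchy–Schwarz inequality, $\sum_{1\le n<N}|a_n|n^{-3/4}=O(A_N^{1/2})$. Expanding the square, we obtain

$$\sum_{n<N}(\tilde\tau_{n+1}-\tau^*)^2=A_N+O\big((1+A_N)^{2/3}\big)+\sum_{n<N}(\hat\tau_n-\tau^*)^2\ge\sum_{n<N}(\hat\tau_n-\tau^*)^2-O(1). \tag{15}$$

If $\liminf\mathrm{Reg}_N/\log N$ is finite, pass to a subsequence attaining it. Along this subsequence $\Delta_N=O(\log N)$. The squared remainders in (14) then sum to $O(1)$ over $\log^2N\le n<N$. By (12),

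$$\sum_{n<N}(\hat\tau_n-\tau^*)^2\ge\big((\nabla\tau^*)^\top I(t_2)^{-1}\nabla\tau^*-o(1)\big)\log N.$$

Replacing $\tau_n$ by $\tilde\tau_n$ does not increase the cost, because $C(\cdot\,|\,h_0)$ is unimodal. With (15) and $\mathrm{Reg}_N\ge0$, this yields

$$\liminf_{N\to\infty}\frac{\mathrm{Reg}_N}{\log N}\ge\frac12\min_{[t_1,t_2]}C''(\cdot\,|\,h_0)\;(\nabla\tau^*)^\top I(t_2)^{-1}\nabla\tau^*.$$

By Fubini's theorem, this holds $\mathbb P_0$-a.s. for almost every $\theta_0\in D$. Discard the countably many exceptional sets and let $t_1,t_2\to\tau^*$. □

**Remark 1.** The Oracle above concerns one component. For an infinite sequence, the best constant threshold minimizes $C(\tau\,|\,h_0)/(\alpha\int_0^\tau e^{-\alpha x}S_0(x)\,\mathrm dx)$ (Fox 1966). In (5), replace $\tau^{mb}(\Pi_n)$ by a minimizer of this ratio under the posterior predictive distribution. The denominator increases strictly in $\tau$, so this minimizer is at least $\tau^{mb}(\Pi_n)$.

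For a regular point and prior, and under (L), Theorem 2 then gives $\inf_n\tau_n>0$. By Proposition 1 and (R2), the posterior concentrates at $\theta_0$. The ratios thus converge uniformly away from zero, and a.s. every limit point of these thresholds minimizes the true ratio.

### 5.4. Illustrative examples

**Example 1 (Newsboy distributions).** Let $h_\theta=\theta\ell'$, with $\ell'\in\mathcal H$, $\ell(0)=0$, a gamma prior and $0<\tau^*<\infty$. Assumption 1 holds because $f_h\le\theta\ell'$. Assumption 2 holds with $b=\ell'$. Assumption 3 holds because the hazard rate at one positive age determines $\theta$.

By Theorem 3, the policy of Drent et al. (2020) converges a.s. to the Oracle if and only if $\ell'(0)=0$. For instance, take Gompertz lifetimes, $\ell(x)=e^x-1$, with $\theta_0<\rho$. The Oracle $\log(\rho/\theta_0)$ is unique and finite, yet the thresholds tend to zero with positive probability. The floor $1/n$ restores a.s. convergence, whereas the floor $1/n^2$ does not.

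If $\ell$ is $C^3$ on $(0,\infty)$ and $\ell''(\tau^*)>0$, then $\theta_0$ is regular and $I(\tau)=F_0(\tau)/\theta_0^2$. Hence

$$\sigma^2=\frac{\ell'(\tau^*)^2}{\ell''(\tau^*)^2F_0(\tau^*)},\qquad\kappa=\frac{\alpha c_pe^{-\alpha\tau^*}\ell'(\tau^*)}{2\ell''(\tau^*)\,(e^{\theta_0\ell(\tau^*)}-1)}.$$

**Example 2 (Weibull with unknown shape and scale).** Let $h(x)=\lambda\beta x^{\beta-1}$, with $\lambda>0$ and $\beta>1$. Since $f_h\le(1+\lambda)\beta$, Assumption 1 holds if this quantity has a finite prior mean. Condition (L) holds without floors, because $h(0)=0$.

Every point $(\lambda_0,\beta_0)$ is regular. The information matrix is positive definite because $1$ and $\log x$ are linearly independent. The hazard rates at two ages determine $(\lambda,\beta)$ continuously. In (R3), we take multiples of $1+x^{\beta_0}$ and $1+|\log x|$. For any such prior with a positive, locally Lipschitz density, Theorem 4 applies with

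$$\sigma^2=\Big(\frac{\tau^*}{\beta_0-1}\Big)^2\frac{m_2}{m_0m_2-m_1^2},\qquad m_j:=\int_0^{\tau^*}\big(\log(x/\tau^*)\big)^jf_0(x)\,\mathrm dx.$$

Compared with Example 1, not knowing the shape multiplies the regret constant by $m_0m_2/(m_0m_2-m_1^2)$.

**Example 3 (A nonparametric class).** Fix $L>1$. Let $\mathcal M$ contain all $h$ with $h(0)=0$ and difference quotients in $[1/L,L]$. To define a prior, pick an integer $k\ge1$ with probability $2^{-k}$. Divide $[0,k]$ into $k^2$ equal cells, and choose the slope $1/L$ or $L$ on each cell by a fair coin. Use the slope $L$ beyond $k$. Assumption 1 and (L) are immediate.

Given $h_0\in\mathcal M$, choose the slope $L$ on a cell exactly when $h\le h_0$ at its left end. Then $|h-h_0|\le L/k$ on $[0,k]$. Also $|h-h_0|\le Lx\le L^2h$ everywhere, so $(h-h_0)^2/h\le L^3(1+x^2)/k$. With $b=L^3(1+x^2)$, we get $\Pi(B_{1/k})\ge2^{-k-k^2}$, which gives Assumption 2.

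For $h\in\mathcal M$, the difference $\tau^*(h)-t$ lies between $(\rho-h(t))/L$ and $L(\rho-h(t))$. Together with equicontinuity, this gives Assumption 3. Under this single prior, the myopic policy without floors therefore converges a.s. for every $h_0\in\mathcal M$.

## 6. Conclusions

For continuous, strictly increasing hazard rates, and under the assumptions of Theorem 3, condition (L) decides whether myopic age replacement learns. The obstacle is prior mass on hazard rates that start above $\rho$, and a floor with divergent sum removes it. In regular parametric models, the resulting policy attains the smallest possible logarithmic regret constant at almost every parameter. This is so even though the optimal policy for a finite sequence uses thresholds that are at least as large as the myopic ones.

Two questions remain. Our proofs use monotonicity throughout, so bathtub-shaped hazard rates are not covered. Our regret results are almost sure statements, and bounds on the expected regret would also require control of the time needed to recover from early failures.

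## References

Barlow, R., Hunter, L. Optimum preventive maintenance policies. Operations Research 1960;8(1):90–100.

Bather, J.A. On the sequential construction of an optimal age replacement policy. Bulletin of the International Statistical Institute 1977;47:253–266.

Besbes, O., Chaneton, J.M., Moallemi, C.C. The exploration-exploitation trade-off in the newsvendor problem. Stochastic Systems 2022;12(4):319–339.

Besbes, O., Muharremoglu, A. On implications of demand censoring in the newsvendor problem. Management Science 2013;59(6):1407–1424.

Dayanik, S., Gürler, Ü. An adaptive Bayesian replacement policy with minimal repair. Operations Research 2002;50(3):552–558.

Ding, X., Puterman, M.L., Bisi, A. The censored newsvendor and the optimal acquisition of information. Operations Research 2002;50(3):517–527.

Doob, J.L. Application of the theory of martingales. In: Le Calcul des Probabilités et ses Applications. CNRS, 1949. p. 23–27.

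Drent, C., Kapodistria, S., Boxma, O. Censored lifetime learning: Optimal Bayesian age-replacement policies. Eurandom Preprint 2020-005, 2020. All references are to this version.

Easley, D., Kiefer, N.M. Controlling a stochastic process with unknown parameters. Econometrica 1988;56(5):1045–1064.

Fox, B. Age replacement with discounting. Operations Research 1966;14(3):533–537.

Fox, B. Adaptive age replacement. Journal of Mathematical Analysis and Applications 1967;18(2):365–376.

Frees, E.W., Ruppert, D. Sequential nonparametric age replacement policies. Annals of Statistics 1985;13(2):650–662.

Ganesaraman, A., Kulkarni, V. Data driven block replacement scheduling. arXiv:2607.15229, 2026.

Hall, P., Heyde, C.C. Martingale Limit Theory and Its Application. Academic Press, 1980.

Harrison, J.M., Keskin, N.B., Zeevi, A. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. Management Science 2012;58(3):570–586.

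Lai, T.L., Robbins, H. Adaptive design and stochastic approximation. Annals of Statistics 1979;7(6):1196–1221.

Lu, X., Song, J.S., Zhu, K. Analysis of perishable-inventory systems with censored demand data. Operations Research 2008;56(4):1034–1038.

Moradi, P., Drent, M., Arts, J., Drent, C. Risk or replace: Efficient asymptotics for data-driven maintenance. arXiv:2606.14706, 2026.

Rissanen, J. Universal coding, information, prediction, and estimation. IEEE Transactions on Information Theory 1984;30(4):629–636.

Schwartz, L. On Bayes procedures. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 1965;4:10–26.
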